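# The Mixing Time of MiSTA: Cutoff, a Critical $n^{4/3}$ Law, and Metastability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini Slotted Threshold ALOHA (MiSTA) is tuned to minimize the steady-state Age of Information (AoI). We ask how long a network of $n$ sources takes to reach that steady state. We study the total variation mixing time of the truncated age vector when the age threshold is $rn+O(1)$, the attempt probability is $\alpha/n$, and the other parameters are fixed. If the load balance equation has a single root and that root is simple, the chain has a cutoff at an explicit multiple of $n\ln n$. If it has exactly one simple root and, at a higher load, one nondegenerate double root, mixing takes order $n^{4/3}$ slots. There is then no cutoff, and we find the limiting distance to steady state. For every parameter choice, the mixing time equals $e^{Dn}$ up to polynomial factors, with $D\ge0$ explicit. Evaluated numerically, these formulas give about $2.45\,n\ln n$ slots for the published design with age $0.9656n$, and $D\approx0.010$ for the design with age $0.9641n$.

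## I. Introduction

When many devices report to one receiver, a simple way to keep their data fresh is to silence those that were heard recently. Protocols of this kind are usually compared by their steady-state AoI. The comparison is useful only if the network reaches steady state during its operation.

Threshold ALOHA [2], [3] lets a source contend only once its age reaches a threshold. MiSTA [1] adds a mini slot and lowers the optimal age from $1.4169n$ to $0.9641n$. Both analyses derive a stationary law for the number of active sources, which may have one peak or several, and both optima have two peaks. A simulation in [1] shows that the double-peak design converges more slowly than the single-peak design. We know of no analysis of either convergence time. Bistability of ALOHA is classical [4], and the transients of variants that lock into a collision-free schedule have been studied recently [5], [6].

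Two lines of work on Markov chains are close to ours. First, we will see that MiSTA is a systematic scan Gibbs sampler. Such samplers were analyzed for the ferromagnetic mean-field Ising and Potts models in [7], [8], and an $n^{4/3}$ mixing time is known for the random scan Potts dynamics at its spinodal point [9]. These models have attractive interactions and a fixed number of spin values. Ours has $n+1$ values and a non-monotone interaction. Second, if every slot were successful, the sources would move like the cards of the bottom-to-top shuffles in [10], [11]; see also [12]. In MiSTA this shuffle is driven by a random load with nonlinear dynamics of its own.

The contributions of this paper, under the scaling of Section II, are as follows.

- For a unique, simple operating point, we prove cutoff and locate it (Theorem 1). The location is set by the slower of two relaxations, one of the load and one of the order in which sources transmit.
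- When a second operating point appears at a higher load through a nondegenerate tangency, we find the whole limiting convergence curve on the scale $n^{4/3}$ (Theorem 2).
- For any number of peaks, we find the exact exponential order of the mixing time (Theorem 3).

Section II gives the model and Section III the analysis. Section IV evaluates the results at the parameters of [1], and Section V concludes. Two technical lemmas are proved in the appendices.

## II. System Model

There are $n$ sources. A source is *active* if its age is at least $\Gamma$, and a success resets its age to 1. If $m$ sources are active, the slot is successful with probability $g_n(m)$, and the winner is uniform among the active sources. For MiSTA [1],
$$g_n(m)=m\tau_1\big[(1-\tau_2)(1-\tau_1)^{m-1}+\tau_2(1-\tau_1\tau_2)^{m-1}\big].$$
Throughout the paper we assume that, uniformly in $m$,
$$\Gamma=rn+O(1),\qquad g_n(m)=(1+O(1/n))\,g(m/n). \tag{1}$$
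Here $r>0$ and $g\in C^3[0,1]$ are fixed, $g(0)=0<g'(0)$, and $0<g<1$ on $(0,1]$. MiSTA with $\tau_1=\alpha/n$ and fixed $\tau_2$ satisfies (1), with
$$g(k)=\alpha k\big[(1-\tau_2)e^{-\alpha k}+\tau_2e^{-\tau_2\alpha k}\big].$$
Threshold ALOHA is the case $\tau_2=1$. We extend $g$ to $\mathbb R$ with bounded derivatives.

Put $N=\Gamma-1$, and call $N$ consecutive slots a *round*. Let $W_t$ be the winner of slot $t$, with $W_t=0$ if there is none, and let $X_t=\mathbf 1\{W_t\ne0\}$. The *state* at time $t$ is $(W_{t-1},\dots,W_{t-N})$. It is equivalent to the age vector truncated at $\Gamma$, on the recurrent class described in [1]. Transient age vectors are left within one round, so we omit them. The *pattern* $(X_{t-1},\dots,X_{t-N})$ is itself a Markov chain. We write
$$m_t=n-\sum_{i=1}^NX_{t-i},\qquad k_t=m_t/n,\qquad p_t=g_n(m_t),\qquad \xi_t=X_t-p_t .$$

Let $\pi$ be the stationary law. Let $d_n(t)$ be the total variation distance from $\pi$ at time $t$, maximized over initial states, and let $t_{\rm mix}=\min\{t:d_n(t)\le1/4\}$.

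An *operating point* is a root in $[0,1]$ of
$$h(k)=k+rg(k)-1 .$$
Note that $h(0)<0<h(1)$. The function used in [1] to locate the peaks is
$$f(k)=\ln\frac{(1-g(k))(1-k)}{g(k)(k+r-1)},\qquad (1-r)^+<k<1 .$$
It has the sign of $-h$, so the two functions have the same roots.

Constants $C,c>0$ do not depend on $n$ or the initial state. "With high probability" (whp) means with probability tending to 1, uniformly over the initial states considered. Times are rounded to integers.

## III. Convergence to Steady State

### A. The Linearized Dynamics

For $\kappa>-1$, define
$$\gamma(\kappa)=-\sup\Big\{\operatorname{Re}\lambda:\ 1+\kappa\int_0^1e^{-\lambda u}\,du=0\Big\},\qquad\gamma(0)=\infty. \tag{2}$$
The roots in (2) are the nonzero solutions of $\lambda+\kappa=\kappa e^{-\lambda}$, and each right half-plane contains finitely many. None has $\operatorname{Re}\lambda\ge0$. This is clear for $|\kappa|<1$, and for $\kappa>0$ the inequality $|\lambda+\kappa|\le\kappa$ would force $\lambda=0$.

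For $\kappa<0$ there is a real root. For $\kappa>0$ there is a root with $\pi<\operatorname{Im}\lambda<2\pi$. Indeed, with $\zeta=-\omega e^{-i\omega}/\sin\omega$, the product $\zeta e^\zeta$ takes every positive value as $\omega$ ranges over $(\pi,2\pi)$. Choose the value $\kappa e^\kappa$ and put $\lambda=\zeta-\kappa$. Thus, for $\kappa\neq0$, the supremum is attained and $0<\gamma(\kappa)<\infty$.

For a sequence $Y$, put
$$S_t(Y)=\frac1N\sum_{i=1}^NY_{t-i},\qquad \|Y\|_t=\max_{1\le l\le N}\Big|\frac1N\sum_{i=1}^lY_{t-i}\Big| .$$

**Lemma 1.** *Let $\kappa>-1$ and $0<\rho<\gamma(\kappa)$. There are $\epsilon_0,C>0$ such that the following holds for large $N$. Suppose that*
$$Y_t=-\kappa_tS_t(Y)+e_t,\qquad|\kappa_t-\kappa|\le\epsilon_0\qquad(0\le t<t_1),$$
*that $\|Y\|_0\le A_0$, and that $|\sum_{t\in I}e_t|\le NA_1$ for every interval $I\subset[0,t_1)$ of at most $N$ slots. Then*
$$\|Y\|_t\le C(A_0e^{-\rho t/N}+A_1)\qquad(0\le t\le t_1).$$

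*Proof.* Summing the recursion gives
$$S_t=-\frac1N\sum_{s=(t-N)^+}^{t-1}\kappa_sS_s+E_t,\qquad|E_t|\le A_1+A_0\mathbf 1\{t<N\}.$$
Let $w(u)=A_0e^{-\rho u}+A_1$ and $\Theta=\max_{t\le t_1}|S_t|/w(t/N)$. The step function $y(u)=S_{\lfloor uN\rfloor}$ satisfies
$$y(u)+\kappa\int_{(u-1)^+}^uy=E(u),\qquad|E(u)|\le Cw(u)\big(1+(\epsilon_0+1/N)\Theta\big).$$

The Paley–Wiener theorem [13, Ch. 2] states that a kernel $K\in L^1(\mathbb R_+)$ has an integrable resolvent if its Laplace transform satisfies $1+\hat K\ne0$ on $\operatorname{Re}\lambda\ge0$. Apply it to $K(u)=\kappa e^{\rho u}\mathbf 1_{[0,1]}(u)$. We obtain $y=E-\mathcal R*E$ with $\int|\mathcal R(u)|e^{\rho u}du<\infty$.

Since $w(u-v)\le e^{\rho v}w(u)$, it follows that $\Theta\le C(1+(\epsilon_0+1/N)\Theta)$. Hence $\Theta\le2C$ for small $\epsilon_0$ and large $N$. Summing the recursion over a partial window now bounds $\|Y\|_t$. ∎

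### B. Approach to an Operating Point

Put $\eta=n^{-1/2}\ln n$. Let $\mathcal E$ be the event that $|\sum_{t\in I}\xi_t|\le N\eta$ for every interval $I\subset[0,n^2]$ of at most $N$ slots. By Azuma's inequality, $\mathcal E$ holds whp.

We call the state at time $t$ *$\delta$-flat* at an operating point $k_*$ if $\|X-g(k_*)\|_t\le\delta$. Since $h(k_*)=0$,
$$k_t-k_*=-rS_t(X-g(k_*))+O(1/n). \tag{3}$$

The fluid limit of the load is a delay equation of the type studied by Cooke and Yorke [14]. We control it through an energy. For $t\ge N$, put
$$\bar k_t=1-\frac1n\sum_{i=1}^Np_{t-i},\qquad V_t=\frac1{2n}\sum_{i=1}^Np_{t-i}^2+\int_0^{\bar k_t}g .$$
Let $v(k)=(1-k)^2/(2r)+\int_0^kg$, so that $v'=h/r$. Then
$$V_t=v(\bar k_t)+\tfrac r2\operatorname{Var}(p_{t-1},\dots,p_{t-N})+O(1/n), \tag{4}$$
where Var is the empirical variance.

**Lemma 2.** *For each $\delta>0$ there is $J$ such that the following holds on $\mathcal E$ for large $n$. If $N\le t_0\le n^2-JN$, then at some time $t\in[t_0,t_0+JN]$ the state is $\delta$-flat at an operating point $k_*$ with $v(k_*)\le V_{t_0}+\delta$.*

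*Proof.* On $\mathcal E$ we have $p_t=g(\bar k_t)+O(\eta)$. Also $\bar k_{t+1}-\bar k_t=(p_{t-N}-p_t)/n$. Therefore
$$V_{t+1}-V_t=-\frac{(p_t-p_{t-N})^2}{2n}+O(\eta/n).$$
Since $V$ is bounded, one of the next $J$ rounds has $n^{-1}\sum(p_s-p_{s-N})^2\le C/J$. By Cauchy–Schwarz, $\bar k_s$ and $p_s$ vary by $O(J^{-1/2})$ during that round.

At its end $t$, the definition of $\bar k_t$ gives $h(\bar k_t)=O(J^{-1/2})$. For large $J$, compactness places $\bar k_t$ as close as we wish to a root $k_*$. Flatness follows from $\mathcal E$. The last claim follows from (4) and $V_t\le V_{t_0}+O(J\eta)$. ∎

At an operating point $k_0$, define
$$q_0=g(k_0),\qquad a=rg'(k_0),\qquad b=\frac{rq_0}{k_0}=\frac{1-k_0}{k_0}.$$
Thus $a$ and $b$ are the tangent and secant slopes of $rg$. The condition $h'(k_0)>0$ is the same as $a>-1$.

**Lemma 3.** *Let $a>-1$ and $0<\rho<\gamma(a)$. If the state at time $t_0$ is $\delta$-flat at $k_0$ and $\delta$ is small enough, then on $\mathcal E$*
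$$\|X-q_0\|_t\le C\big(\delta e^{-\rho(t-t_0)/N}+\eta\big)\qquad(t_0\le t\le n^2).$$

*Proof.* For $Y=X-q_0$, equation (3) gives
$$Y_t=-a_tS_t(Y)+\xi_t+O(1/n),\qquad a_t=a+O(S_t(Y)). \tag{5}$$
Apply Lemma 1 up to the first time that $|a_t-a|>\epsilon_0$. For small $\delta$, its conclusion shows that this time cannot occur. ∎

### C. A Single Peak: Cutoff

For an operating point $k_0$ with $h'(k_0)>0$, let
$$t_*=\frac{\Gamma\ln n}{2\min\{\gamma(a),\gamma(b)\}}.$$
The rate $\gamma(a)$ governs the pattern. The next lemma shows that $\gamma(b)$ governs the identities of the winners.

**Lemma 4.** *For each $\epsilon>0$ there is $\delta_1>0$ with the following property. Let $t_1\ge(1+\epsilon)\Gamma\ln n/(2\gamma(b))$. Condition on an initial state and on values $X_0,\dots,X_{t_1-1}$ for which the state is $\delta_1$-flat at $k_0$ at all times up to $t_1$. Then the state at time $t_1$ is, uniformly, within $o(1)$ in total variation of the uniform law on states with its pattern.*

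*Proof.* See Appendix A. ∎

**Proposition 1.** *Suppose $h'(k_0)>0$. For each $\epsilon>0$ there is $\delta_0>0$ such that any two initial states that are $\delta_0$-flat at $k_0$ lead to laws within $o(1)$ in total variation at time $(1+\epsilon)t_*$.*

*Proof.* By Lemmas 3 and 4, it suffices to compare the patterns. Take $\rho$ just below $\min\{\gamma(a),\gamma(b)\}$. Generate two copies $X,X'$ from the same uniform random variables. By Lemma 3, both are whp $C\eta$-flat from time $t_1=N\ln n/(2\rho)$ until time $n^2$.

While this holds, $Y=X-X'$ satisfies
$$Y_t=-(a+O(\eta))S_t(Y)+\xi_t-\xi_t'+O(1/n).$$
The conditional variance of $\xi_t-\xi'_t$ is at most $|p_t-p_t'|\le C\eta$. By Freedman's inequality, the sums of these differences over intervals of at most $N$ slots are whp all at most $n^{1/3}$. For a small $\epsilon'>0$, Lemma 1 then gives, at $t_2=t_1+\epsilon'N\ln n/\rho$,
$$\|Y\|_{t_2}\le C(\eta n^{-\epsilon'}+n^{-2/3})=o(n^{-1/2}).$$

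Condition on such a pair of states and compare the laws of the next $N$ outcomes. Along any common sequence of outcomes, the active counts differ by at most $N\|Y\|_{t_2}$. The success probabilities therefore differ by $o(n^{-1/2})$.

Stop if the first success probability leaves a fixed neighborhood of $q_0$ with closure in $(0,1)$. By Lemma 3 this has probability $o(1)$. The relative entropy between the stopped laws is $N\cdot o(1/n)=o(1)$. By Pinsker's inequality, the patterns at time $t_2+N$ are within $o(1)$. For suitable $\rho$ and $\epsilon'$, this time is below $(1+\epsilon)t_*$. ∎

**Theorem 1.** *Assume (1). Suppose that $k_0$ is the only root of $h$ and that $h'(k_0)>0$. Then for every $\epsilon\in(0,1)$,*
$$d_n((1-\epsilon)t_*)\to1,\qquad d_n((1+\epsilon)t_*)\to0 .$$

*Proof.* By Lemmas 2 and 3, the chain is whp $\delta_0$-flat at a fixed time of order $n$. Proposition 1 gives the upper bound. Starting from $\pi$, the same lemmas show that a stationary state is whp $C\eta$-flat.

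For the lower bound we adapt Wilson's eigenfunction method [15], [11]. Let $\kappa\in\{a,b\}$ be nonzero, and let $\lambda$ attain the supremum in (2). By Hurwitz's theorem there are $\lambda_N\to\lambda$ such that $z=e^{\lambda_N/N}$ solves $1+\frac\kappa N\sum_{l=1}^Nz^{-l}=0$. Define
$$\phi_i=-\frac\kappa N\sum_{l=1}^{N+1-i}z^{-l},\qquad\Phi_t=\frac1N\sum_{i=1}^N\phi_iY_{t-i}.$$
Then $\phi_1=1$, $|\phi_{i+1}-\phi_i|\le C/N$ and $\phi_{i+1}=z\phi_i+\kappa/N$. For any sequence $Y$, it follows that $|\Phi_t|\le C\|Y\|_t$ and
$$\Phi_t=z^t\Phi_0+\frac1N\sum_{s<t}z^{t-1-s}\big(Y_s+\kappa S_s(Y)\big). \tag{6}$$
For bounded adapted $Y$, the martingale differences in this sum contribute a term with second moment $O(1/n)$. We take $t=(1-\epsilon)\Gamma\ln n/(2\gamma(\kappa))$, so that $|z|^t=n^{-(1-\epsilon)/2+o(1)}$.

*The case $\kappa=b$.* Start from the evenly spaced pattern $X_s=\lfloor(s+1)q_0\rfloor-\lfloor sq_0\rfloor$, $s<0$. For a small constant $\beta$, give color $\chi=1$ to the winners of the last $\beta N$ slots, and color $-1$ to equally many active sources. All other sources, and the symbol 0, have color 0. Let $Y_s=\chi(W_s)$. Then $|\Phi_0|\ge c$.

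The colors sum to zero, so the conditional mean of $Y_s$ is $-(Np_s/m_s)S_s(Y)$. By Lemma 3, $Np_s/m_s=b+O(\eta)$. Hence (6) gives $\Phi_t=z^t\Phi_0+O(\eta)$ whp, and $|\Phi_t|\gg\eta$. Under $\pi$, the winners given the pattern are a uniform sample without replacement, so $\mathbb E_\pi|\Phi|^2=O(1/n)$. The two laws are therefore asymptotically singular.

*The case $\kappa=a$.* Let $Y=X-q_0$ and $\delta=n^{-\epsilon/4}$. Start from the same pattern, with the successes in the last $\delta N$ slots erased. Then $|\Phi_0|\ge c\delta$ and $\|Y\|_0\le C\delta$.

By (5), the conditional mean of $Y_s+aS_s$ is $O(S_s^2+1/n)$. Lemma 3 with $\gamma(a)/2<\rho<\gamma(a)$ now gives, whp,
$$\Phi_t=z^t(\Phi_0+O(\delta^2))+O(\eta).$$
Again $|\Phi_t|\gg\eta$, whereas $|\Phi|\le C\eta$ whp under $\pi$. ∎

The limiting average age found in [1] can be written as $(1+k_0^2)n/(2q_0)$. Thus $k_0^2$ is the relative excess over $n/(2q_0)$, the least age possible at throughput $q_0$. A small excess forces slow mixing.

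**Corollary 1.** *Under the assumptions of Theorem 1, if $k_0\le1/2$, then*
$$t_{\rm mix}\ge(1-o(1))\,\frac{(1-k_0)\,\Gamma\ln n}{4\pi^2k_0^2}.$$

*Proof.* Take the root $-x+i\omega$ of (2) with $\kappa=b\ge1$ and $\pi<\omega<2\pi$. Then
$$(b-x)^2+\omega^2=b^2e^{2x}\ge b^2(1+2x+2x^2),$$
so $2b(b+1)x\le4\pi^2$. Finally, $\gamma(b)\le x$ and $b(b+1)=(1-k_0)/k_0^2$. ∎

### D. The Boundary of the Single-Peak Regime

In this subsection $h$ has exactly two roots $k_0<k_1$, with
$$h'(k_0)>0,\qquad h'(k_1)=0<h''(k_1). \tag{7}$$
This is the point at which a congested peak is about to form. Put
$$q_1=g(k_1),\qquad\theta=\big(4q_1(1-q_1)g''(k_1)^2\big)^{-1/3}.$$

Let $B$ be standard Brownian motion. Let $T$ be the time that the Riccati diffusion $dZ=-Z^2du+dB$ takes to travel from $+\infty$ to $-\infty$. Writing $Z=B+\cot\varphi$, we can define $T=T(B)$ as the time at which the solution of
$$\varphi'=(\cos\varphi+B\sin\varphi)^2,\qquad\varphi(0)=0, \tag{8}$$
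reaches $\pi$. The crossing has slope 1, so $T$ is a continuous functional of the driving path. Its law has unbounded support, and the usual formula for mean passage times gives
$$\mathbb ET=\sqrt{2\pi}\int_0^\infty s^{-1/2}e^{-s^3/6}ds\approx6.27 .$$

The slow variable is the total remaining silent time of the sources, centered and scaled:
$$U_t=-\frac2n\sum_{i=1}^N\frac{N+1-i}N(X_{t-i}-q_1).$$
Direct subtraction gives
$$U_{t+1}-U_t=-\frac2n\Big(\xi_t+\frac{h(k_t)}r+O(1/n)\Big). \tag{9}$$

**Lemma 5.** *Let $\beta>0$ be small, and start from a state that is $\delta$-flat at $k_1$, with $\eta\le\delta\le\beta^2$. Let $\sigma$ be the first positive multiple of $N$ at which $|U_t|>\beta$. On $\mathcal E$, for $t<\min\{\sigma,n^{3/2}\}$, we have $|k_t-k_1|\le C\beta$ and*
$$|k_t-k_1-U_t|\le C\big(U_t^2+\delta\,(0.9)^{t/N}+\eta\big). \tag{10}$$
*The constant $C$ does not depend on $\beta$ or $\delta$.*

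*Proof.* See Appendix B. ∎

**Theorem 2.** *Assume (1), and suppose that $h$ has exactly two roots $k_0<k_1$, satisfying (7). At every continuity point $u>0$ of the law of $T$,*
$$d_n(u\theta n^{4/3})\to\Pr(T>u).$$
*In particular, $t_{\rm mix}=\Theta(n^{4/3})$ and there is no cutoff.*

*Proof.* By Lemma 2, within $O(n)$ slots the chain is whp $\delta$-flat at $k_0$ or at $k_1$, for a small constant $\delta$. In the first case Lemma 3 keeps it near $k_0$. In the second case we restart the clock and use Lemma 5. Put $y_t=k_t-k_1$, and work on a horizon of order $n^{4/3}$.

*Step 1: the chain leaves toward $k_0$.* By Doob's inequality and (9), whp
$$U_t=U_0-\frac2{rn}\sum_{s<t}h(k_s)+o(1)$$
throughout the horizon. Before $\sigma$ we have $h(k_s)\ge cy_s^2$. Hence an exit can only have $U_\sigma<-\beta$, and
$$\sum_{s<t\wedge\sigma}y_s^2=O(n). \tag{11}$$
By (9) and (10), $k_t=k_1-\beta+O(\beta^2)$ throughout the round before the exit. Equation (4) gives
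$$V_\sigma=v(k_1)-\frac{h''(k_1)}{6r}\beta^3+O(\beta^4)+o(1).$$
For small $\beta$ this is below $v(k_1)-c\beta^3$. By Lemma 2, within $O(n)$ further slots the state is as flat as we wish at an operating point, and that point must be $k_0$.

*Step 2: the exit time.* At $t=u\theta n^{4/3}$, with linear interpolation, define
$$Z_n(u)=\theta g''(k_1)n^{1/3}U_t,\qquad B_n(u)=-2\theta g''(k_1)n^{-2/3}\sum_{s<t}\xi_s .$$
After $\sigma$, continue $B_n$ with independent centered Bernoulli$(q_1)$ variables in place of $\xi_s$. By (11), the conditional variances average to $q_1(1-q_1)$. The martingale invariance principle and the choice of $\theta$ give $B_n\Rightarrow B$.

After the first $\ln^2n$ rounds, (10) gives $y_t=U_t+O(U_t^2+\eta)$. Also $2h(k_t)/r=g''(k_1)y_t^2(1+O(y_t))$ and $n^{1/3}\eta\to0$. From then until the exit, (9) therefore reads
$$(Z_n-B_n)'=-Z_n^2+O(|U_t|Z_n^2)+o(1+Z_n^2).$$
Put $\varphi_n=\operatorname{arccot}(Z_n-B_n)\in(0,\pi)$. On any event where $B_n$ is bounded,
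$$\varphi_n'=(\cos\varphi_n+B_n\sin\varphi_n)^2+O(|U_t|)+o(1).$$
By (10) and (11), the integral of the error terms over $u$ tends to zero.

Let $\varphi$ solve (8) with driving path $B_n$. Comparison and Gronwall's inequality give $\varphi_n\ge\varphi-o(1)$ until the exit. Since $\varphi_n<\pi$, the rescaled exit time is at most $T(B_n)+o(1)$ whenever $T(B_n)$ lies inside the horizon.

For the reverse inequality, start from an evenly spaced pattern of density $q_1-n^{-1/6}$. By (9) and (10), $U_t$ stays positive and of order $n^{-1/6}$ for the first $\ln^2n$ rounds. At the end of them $\varphi_n=o(1)$, and thereafter $\varphi_n=\varphi+o(1)$. An exit requires $\varphi_n=\pi-o(1)$. So for this initial state, $\sigma/(\theta n^{4/3})\Rightarrow T$.

*Step 3: the distance.* By Steps 1 and 2 and Lemma 3, from any initial state the chain is $\delta_0$-flat at $k_0$ at time $u\theta n^{4/3}$ with probability at least $\Pr(T<u)-o(1)$. Starting from $\pi$ and letting $u\to\infty$ shows that these flat states have stationary probability $1-o(1)$.

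Proposition 1 needs only $O(n\ln n)$ more slots, which proves the upper bound. For the lower bound, use the initial state of Step 2. Before $\sigma$ it satisfies $|k_t-k_1|\le C\beta$, an event of stationary probability $o(1)$. ∎

### E. Several Peaks: The Exponential Order

Let $F$ be an antiderivative of $f$ on $[(1-r)^+,1]$, extended by constants outside this interval. Define
$$D=\max_{x\le y\le z}\big[\min\{F(x),F(z)\}-F(y)\big].$$
If $f$ has exactly three roots $k_0<k_1<k_2$, all simple, then
$$D=\min\Big\{\int_{k_0}^{k_1}|f|,\ \int_{k_1}^{k_2}|f|\Big\}.$$
In [1], the difference of these two areas decides which peak dominates. The smaller area decides the mixing time.

**Theorem 3.** *Under (1), $\ \ln t_{\rm mix}=Dn+O(\ln n)$.*

*Proof.* *Step 1: a Gibbs sampler.* Let $\Omega$ be the set of sequences in $\{0,\dots,n\}^\Gamma$ with distinct nonzero entries. The *level* of a sequence is the number of sources absent from it. Give each sequence of level $m$ probability $\mu_m$, where
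$$\mu_m/\mu_{m-1}=m(1-g_n(m))/g_n(m).$$
Under this law $\mu$, the conditional law of one entry given the other $N$ is exactly the transition rule of the protocol. Thus $\Gamma$ slots form one systematic sweep of the Gibbs sampler for $\mu$. By exchangeability, $\pi$ is the marginal of $\mu$ on $N$ entries, which recovers the stationary law in [1].

Level $m$ contains $\binom nm\Gamma!/(\Gamma-n+m)!$ sequences. Its mass $Q_m$ therefore satisfies
$$\frac{Q_m}{Q_{m-1}}=\frac{(1-g_n(m))(n-m+1)}{g_n(m)(\Gamma-n+m)}.$$
The function $\ln[k(1-g(k))/g(k)]$ is Lipschitz. A Riemann sum and Stirling's formula give
$$\ln Q_m=n\big(F(m/n)-\max F\big)+O(\ln n). \tag{12}$$

*Step 2: lower bound.* Suppose $D>0$, and let $x<y<z$ attain it. The active count differs from the level by at most 1 and changes by at most 1 per slot. Let $A$ be whichever of $\{m\le yn\}$ and its complement has the smaller stationary mass. By (12), the stationary probability of leaving $A$ in one slot is at most $n^Ce^{-Dn}\pi(A)$. The bottleneck bound [16, Thm. 7.4] states that $t_{\rm mix}$ is at least $\pi(A)$ divided by four times this probability. It does not require reversibility.

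*Step 3: a Poincaré inequality.* We use canonical paths, as for matchings in [17]. Let $\Pi_i$ be the orthogonal projection in $L^2(\mu)$ that resamples entry $i$. An *edge* inserts or deletes one nonzero entry. For a function $\psi$, let $\mathcal A_l$ be its mean squared increment over edges between levels $l$ and $l-1$. Each possible insertion has probability at least $c/n$, so
$$\sum_i\|\psi-\Pi_i\psi\|^2\ge\frac cn\sum_lQ_l\mathcal A_l .$$

Let $m^*$ maximize $Q_m$. Draw $w$ from $\mu$ and, independently, $w'$ uniformly from level $m^*$. Join them as follows. First move monotonically to level $m^*$. Then insert the missing entries of $w'$ one at a time. For each, delete the at most two conflicting entries beforehand, and restore the level without removing any entry shared with $w'$. The path has length $O(n)$, and its second part stays within two levels of $m^*$.

Symmetrize the choice of path over permutations of positions and of sources. These permutations act transitively on the edges between two adjacent levels, so all such edges are used equally often on average. If $l$ lies between $m$ and $m^*$, then (12) gives $Q_m\le n^Ce^{Dn}Q_l$. Hence the expected number of steps between levels $l$ and $l-1$ is at most $n^Ce^{Dn}Q_l$, with a larger $C$. Cauchy–Schwarz along the path gives
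$$\operatorname{Var}_\mu\psi\le\mathbb E(\psi(w)-\psi(w'))^2\le n^Ce^{Dn}\sum_i\|\psi-\Pi_i\psi\|^2 .$$

*Step 4: upper bound.* We pass to sweeps by a standard projection argument; see [18] for sharper comparisons. Let $\psi_0=\psi$ have mean zero, and put $\psi_i=\Pi_i\psi_{i-1}$. Then
$$E:=\|\psi\|^2-\|\psi_\Gamma\|^2=\sum_i\|\psi_i-\psi_{i-1}\|^2 .$$
Since $\psi_i$ is in the range of $\Pi_i$, we have $\|\psi-\Pi_i\psi\|^2\le\|\psi-\psi_i\|^2\le\Gamma E$. By Step 3, each sweep contracts mean-zero functions by a factor $1-n^{-C}e^{-Dn}$. Since $\ln(1/\min\mu)=O(n\ln n)$, we conclude that $t_{\rm mix}\le n^{C'}e^{Dn}$. ∎

## IV. Numerical Results and Discussion

Table I evaluates the formulas numerically. The first and third rows are the single-peak and double-peak designs of [1]. The second row increases $\alpha$ from the first design until the tangency (7) occurs.

| $r$ | $\alpha$ | $\tau_2$ | Roots of $h$ | Convergence time |
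|---|---|---|---|---|
| 1.59 | 9.8 | 0.37 | 0.16 | cutoff at $\approx2.45\,n\ln n$ |
| 1.59 | $\approx9.91$ | 0.37 | 0.16, 0.54 (double) | $\theta Tn^{4/3}$, with $\theta\approx1.1$ |
| 1.59 | 10 | 0.38 | 0.16, 0.40, 0.69 | $e^{Dn+O(\ln n)}$, with $D\approx0.010$ |

*Table I. Asymptotic convergence times of MiSTA.*

The parameters differ by less than 3%, and the two published ages by less than 0.2%, yet the three times have different orders. The first design lies close to the boundary, so its $O(n)$ initial transient may matter at moderate $n$.

In the first row, $a\approx0.27$ and $b\approx5.37$, which give $\gamma(a)\approx2.9$ and $\gamma(b)\approx0.325$. Small disturbances of the load thus decay about nine times faster than the memory of the transmission order. A simulation that tracks only the number of active sources can appear stationary well before the age vector is.

## V. Conclusion

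Under the scaling (1), the truncated age vector of MiSTA has a cutoff at order $n\ln n$ when its operating point is unique and simple. It mixes in order $n^{4/3}$ at the tangency (7), and in exponential time whenever $D>0$. In particular, the age $0.9641n$ belongs to a design whose worst-case convergence time is exponential in the network size.

For the remaining degenerate configurations with $D=0$, such as a triple root, Theorem 3 gives a polynomial bound but not the exponent. That exponent and the prefactor of $e^{Dn}$ remain open.

## Appendix A: Proof of Lemma 4

We reveal the trajectories of some sources and follow the conditional law of one more. This idea comes from card shuffling [19]. A random revealing order is combined with relative entropy in [20].

*Reduction to one source.* Given $X$, the winners are successive uniform choices among the active sources. Order the sources uniformly at random, independently of the process. By the chain rule, the relative entropy of the final state with respect to the uniform law is a sum of $n$ terms.

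In term $j$, the last $j$ sources are *hidden*, and the first hidden source is *tagged*. The term compares the two conditional laws of the tagged source's final truncated age, given the final truncated ages of the $n-j$ visible sources. By convexity, it can only increase if we also reveal every slot won by each visible source.

Let $H_s$ indicate that a hidden source won slot $s$. Then $M_t=j-\sum_{i=1}^NH_{t-i}$ hidden sources are active at time $t$. All compatible sequences of winners are equally likely, and $M_t$ is determined by the revealed data. So each hidden winner is still uniform among the active hidden sources.

Write the conditional probability that the tagged source is active at time $t$ as $M_t(1+y_t)/j$. If $H_s=1$, it then wins slot $s$ with probability $(1+y_s)/j$. Use the latter formula to define $y_s$ for $s<0$, and set $y=0$ wherever it is undefined. Probabilities sum to one, so
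$$M_ty_t=-\sum_{i=1}^NH_{t-i}y_{t-i}. \tag{13}$$
Taking differences gives
$$M_{t+1}y_{t+1}=(M_t-H_t)y_t+H_{t-N}y_{t-N}. \tag{14}$$
The coefficients on the right are nonnegative and sum to $M_{t+1}$. Hence $R_t=\max_{t-N\le s\le t}|y_s|$ is nonincreasing.

The uniform law corresponds to $y=0$. Given the revealed data, the relative entropy in term $j$ is at most $R_{t_1}^2$, by the $\chi^2$ bound. It is also at most $\ln j$. By (13), it vanishes if $M_t=j$ at some time $t\le t_1$.

*Contraction.* Fix $\rho<\rho'<\gamma(b)$, with $\rho$ close to $\gamma(b)$. Divide time into $J=\lfloor t_1/(LN)\rfloor$ blocks of $L$ rounds. Call a block *regular* if
$$\Big|\sum_{s\in I}H_s-\frac{jq_0|I|}n\Big|\le\epsilon_1j$$
for each of its intervals $I$ of at most $N$ slots.

Consider a regular block starting at $t_0$. After its first round, $M_t=j(k_0+O(\epsilon_1))$. This gives $|y_t|\le C$, so $R\le C$ after the first regular block. By (14), it also gives
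$$|y_{t+1}-y_t|\le CR_{t_0}H_{t-N}/j .$$
Thus $y$ has total variation $O(R_{t_0})$ over each later window of $N$ slots in the block. After the second round, summation by parts in (13) yields
$$y_t=-bS_t(y)+O(\epsilon_1R_{t_0}).$$
By Lemma 1,
$$R_{t_0+LN}\le C(e^{-\rho'L}+\epsilon_1)R_{t_0},$$
with $C$ independent of $L$ and $\epsilon_1$. Choose $L$ large and then $\epsilon_1$ small, so that this factor is at most $e^{-\rho L}$.

*Most blocks are regular.* Given all the winners, the hidden set is a uniform $j$-subset. The winners within an interval of at most $N$ slots are distinct. So $\sum_IH_s$ is hypergeometric, with mean $jq_0|I|/n+O(\delta_1j)$.

Take $\delta_1$ much smaller than $\epsilon_1$. By monotonicity, it suffices to check the boundedly many intervals with endpoints on a grid of mesh $\delta_1N$. Hoeffding's inequality shows that a given block is irregular with probability at most $Ce^{-cj}$.

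Fix a small $\epsilon'>0$. By Markov's inequality, except with probability $Ce^{-cj}$, at least $(1-\epsilon')J$ blocks are regular. In that case, for $\rho$ close to $\gamma(b)$ and $\epsilon'$ small,
$$R_{t_1}^2\le Ce^{-2\rho L((1-\epsilon')J-1)}=o(1/n).$$

*Summation.* Fix $j$. Since $m_t\ge k_0n/2$, each round has probability at least $c_j>0$ of containing no hidden winner, whatever happened earlier. Such a round ends with $M_t=j$. The number of rounds tends to infinity, so this occurs whp.

The total relative entropy is therefore at most
$$o(1)+\sum_j\min\{Ce^{-cj},\,\epsilon_{n,j}\}\ln j,$$
where $\epsilon_{n,j}\to0$ for each fixed $j$. Dominated convergence and Pinsker's inequality complete the proof. ∎

## Appendix B: Proof of Lemma 5

Put $y_t=k_t-k_1$. For the round $(l-1)N\le t<lN$, let $s_l=\max|y_t|$ and $o_l=\max y_t-\min y_t$. Put $x_l=U_{lN}$ and $E_l=s_l^2+\eta$.

Since $g$ is Lipschitz, (3) and Gronwall's inequality give $s_1\le C\delta$ and $s_{l+1}\le C(s_l+\eta)$. Also $|U_t|\le C\delta$ for $t\le N$, which proves the lemma in the first round.

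Since $rg'(k_1)=-1$, we have $p_t=q_1-y_t/r+O(y_t^2+1/n)$. On $\mathcal E$, it follows that
$$y_t=S_t(y)+O(E_l)\qquad(lN\le t<(l+1)N). \tag{15}$$
Summation by parts shows that $x_l$ is a weighted average of the values $y_t$ in round $l$, up to $O(E_l)$. Together with (9), this gives
$$\begin{aligned}|y_t-x_l|&\le o_l+CE_l&&\text{for } (l-1)N\le t<lN,\\ |U_t-x_l|&\le CE_l&&\text{for } lN\le t\le(l+1)N.\end{aligned} \tag{16}$$

Without the error in (15), every value in round $l+1$ is a convex combination of the values in round $l$. Each of the last $\lfloor N/2\rfloor$ values of round $l$ has weight at least $1/(2N)$. In the first half of round $l+1$ it appears directly, and in the second half it appears through the first half. These common weights total at least $1/5$. The errors are amplified by at most $(1+1/N)^N\le e$. Thus
$$o_{l+1}\le0.8\,o_l+CE_l .$$

When $s_l$ is below a small constant, (16) gives
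$$s_l\le2(|x_l|+o_l)+C\eta,\qquad E_l\le C(x_l^2+o_l^2+\eta).$$
If in addition $|x_l|\le\beta$ and $o_l\le\beta$, with $\beta$ small, then
$$o_{l+1}\le0.85\,o_l+C_1(x_l^2+\eta),\qquad x_{l+1}^2\ge x_l^2-C\beta(x_l^2+o_l+\eta).$$
Take $K=20C_1$ and decrease $\beta$ if necessary. These two inequalities imply
$$o_{l+1}-K(x_{l+1}^2+\eta)\le0.9\,\big[o_l-K(x_l^2+\eta)\big].$$
By induction, for $lN\le\sigma$ within the stated horizon,
$$o_l\le C\delta(0.9)^l+K(x_l^2+\eta).$$
For $lN<\sigma$, this bound gives $o_l=O(\beta^2)$, hence $s_l\le3\beta$ and $s_{l+1}\le C\beta$. So the smallness conditions persist and the induction closes. Substituting the bound on $o_l$ into (16) proves (10). ∎
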